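\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}

\begin{document}
\title{An Elementary Proof of the Limit Results for Connectivity Matrices in Multi-layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-layer stochastic block model, the layers share their communities but have their own connectivity matrices. Su, Guo and Yang showed that a spectral estimator of each scaled connectivity matrix is asymptotically normal after a small bias term is removed. Their bound on the bias rests on concentration inequalities for matrix-valued linear and quadratic forms and on a spectral bound for sparse random graphs. We give a short proof that assumes none of these results. It consists of two counting arguments, one deterministic estimate and the Lindeberg theorem. The bias bound is obtained for all layers simultaneously, with any prescribed polynomial failure probability, and without a lower bound on the number of layers. The same proof covers the degree-corrected model, where it gives a sharper bound.
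\end{abstract}

\section{Introduction}
A multi-layer network records several kinds of relation on one set of nodes. The multi-layer stochastic block model (multi-layer SBM) describes it by one partition of the nodes and one connectivity matrix per layer \citep{han2015,paul2016}. Confidence intervals for these matrices, and tests that two of them agree, require the limiting distribution of an estimator.

Such limits were obtained by \citet{arroyo2021} and \citet{zheng2022} when every layer has full rank. \citet{su2024} allowed rank-deficient layers by estimating the common eigenspace from the bias-adjusted sum of squared adjacency matrices of \citet{leilin2023}. Their main theorem states that the estimation error is an asymptotically normal matrix plus a bias of order $\rho+\{\log(L+n)/L\}^{1/2}$, for $n$ nodes, $L$ layers and edge density $\rho$. In related work, \citet{xie2024} developed an entrywise theory for a refinement of this eigenspace estimator by leave-one-out and leave-two-out arguments, and \citet{liu2026} studied a different estimator in multi-layer latent space models. We know of no second proof of the theorem of \citet{su2024}.

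The difficulty of that theorem lies in the bias. The original proof splits the noise in the sum of squares into four parts. The linear and quadratic parts are controlled by the theory of \citet{leilin2023}, which builds on the matrix Bernstein inequality \citep{tropp2012} and on decoupling for $U$-statistics \citep{delapena1995}. The proof then invokes the Davis--Kahan theorem and the spectral bound of \citet{leirinaldo2015}. The latter is itself proved by a net argument with a separate analysis of light and heavy pairs, following \citet{feige2005}.

We observe that, under the density condition of the theorem, the quadratic structure needs no analysis. A centered squared layer can be bounded by submultiplicativity of the norm, and independence between layers supplies all the cancellation that is needed. Two estimates remain: the norm of one centered adjacency matrix, and the norm of a sum of independent centered matrices. For each we expand a trace, discard the terms in which some independent factor occurs exactly once, and count the rest.

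This has three benefits. First, the proof is short and self-contained. Apart from the classical central limit theorem, it uses only basic linear algebra and the inequalities of Markov and H\"older. Second, it covers two cases that the original argument leaves open, namely few layers and entries of very small variance (Remarks~\ref{rem:few} and~\ref{rem:small}). Third, it extends in a few lines to the degree-corrected model and improves the bias bound there.

Several ideas come from earlier work. The separation of a linear term and its treatment by the Lindeberg theorem follow \citet{arroyo2021} and \citet{su2024}. \citet{paul2020} treated squared noise matrices as independent summands, using a matrix concentration inequality and allowing extra logarithmic factors. The trace method is classical \citep{furedi1981}. The order of the bound in Lemma~\ref{lem:one} is known, and moment proofs by comparison with a smaller random matrix are due to \citet{bandeira2016} and \citet{latala2018}. We count the walks directly instead. The encoding that we use underlies the BEST theorem \citep{best1951} and the formula of \citet{whittle1955}, and was applied to spectral radii by \citet{bordenave2018} and \citet{han2025}. Lemma~\ref{lem:sum} is a crude form of the standard matrix moment inequalities \citep[see][]{tropp2015}, and the first half of Lemma~\ref{lem:det} is a low-rank case of the theorem of \citet{davis1970}. All three lemmas are proved in full.

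Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:asym} states the main theorem, Section~\ref{sec:dc} treats degree correction, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Methodology}\label{sec:method}
We recall the setting of \citet{su2024}.

\noindent\emph{Notation:} Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the spectral or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The vector $\vect(X)$ lists the upper triangle of a symmetric matrix, diagonal included. We write $\diag(X)$ for the diagonal part of $X$ and $\HH(X)=X-\diag(X)$, so that $\|\HH(X)\|\le2\|X\|$. Limits are taken as $n\to\infty$, and all model parameters except $K$ may depend on $n$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$, the constants in the assumptions, and the exponent $r$ in the theorems. Throughout,
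\[
d=n\rho,\qquad \eta=\min\Big\{1,\ \sqrt{\log(L+n)/L}\Big\}.
\]

\subsection{Multi-layer SBMs}
Node $i\in[n]$ belongs to community $g_i\in[K]$. Let $\rho\in(0,1]$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices $A_1,\dots,A_L$ are symmetric with zero diagonal, and the variables
\[
A_{l,ij}\sim{\rm Bernoulli}(\rho B_{l,g_ig_j}),\qquad i<j,\ l\in[L],
\]
are independent. Let $\Theta\in\{0,1\}^{n\times K}$ be the membership matrix and $\Delta=\Theta^T\Theta$ the diagonal matrix of community sizes. Put
\[
U=\Theta\Delta^{-1/2},\qquad M_l=\rho\Delta^{1/2}B_l\Delta^{1/2},\qquad Q_l=UM_lU^T.
\]
Then $U^TU=I$, and $P_l:=\E A_l=\HH(Q_l)$. The target is the scaled connectivity matrix $M_l$, and the noise is $G_l=A_l-P_l$.

\subsection{Estimation of the scaled connectivity matrices}
Let $D_l$ be the diagonal matrix of degrees in layer $l$. Let $\hat U$ consist of $K$ leading orthonormal eigenvectors of
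\[
S=\sum_{l=1}^L(A_l^2-D_l),
\]
where the eigenvalues may be ordered either by value or by modulus. The estimator is $\hat M_l=\hat U^TA_l\hat U$. To compare it with $M_l$, let $Z$ be an orthogonal matrix that minimizes $\|U^T\hat U-Z\|_F$. Define the linear term $Y_l$ and the remainder $R_l$ by
\begin{equation}\label{eq:R}
Y_l=U^TG_lU,\qquad Z\hat M_lZ^T-M_l-ZR_lZ^T=Y_l.
\end{equation}

\section{Asymptotic properties}\label{sec:asym}
For $i<j$, let $w_{ij}$ be the vector with coordinates $U_{is}U_{jt}+U_{js}U_{it}$, $1\le s\le t\le K$. Then
\begin{equation}\label{eq:Y}
\vect(Y_l)=\sum_{i<j}G_{l,ij}w_{ij}
\quad\text{has covariance}\quad
\Sigma^l=\sum_{i<j}Q_{l,ij}(1-Q_{l,ij})w_{ij}w_{ij}^T.
\end{equation}
The diagonal entries of $\Sigma^l$ are the variances $\sigma_{l,st}^2={\rm Var}(Y_{l,st})$. The assumptions below are those of \citet{su2024}, with their numbering.

\begin{assump}\label{as:1}
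$K$ is fixed, and $c_1^{-1}n/K\le\Delta_{kk}\le c_1n/K$ for all $k$ and a constant $c_1>1$.
\end{assump}
\begin{assump}\label{as:2}
$\lambda_{\min}(\sum_lB_l^2)\ge c_2L$ for a constant $c_2>0$.
\end{assump}
\begin{assump}\label{as:3}
For each $l$, $s^2(Q_l):=\sum_{i,j}Q_{l,ij}(1-Q_{l,ij})\to\infty$.
\end{assump}
\begin{assump}\label{as:4}
For each $l$, $n^2\lambda_{\min}(\Sigma^l)\to\infty$.
\end{assump}

The first two assumptions control the bias, and the last two serve the normal limits. The following statement contains Theorem~1 of \citet{su2024}.

\begin{theorem}\label{thm:1}
Consider the multi-layer SBM under Assumptions~\ref{as:1} and~\ref{as:2}, with $n\rho\ge c_3\log(L+n)$ for a constant $c_3>0$. There are random matrices $E_l$ such that, for every fixed $r>0$ and all large $n$,
\begin{equation}\label{eq:bias}
\max_{l\in[L]}\|E_l\|_F\lesssim\rho+\eta\le\rho+\frac{\log^{1/2}(L+n)}{L^{1/2}}
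\end{equation}
with probability at least $1-(L+n)^{-r}$, and the following hold for each given $l$.

{\rm(a)} Under Assumption~\ref{as:3}, for all $s,t\in[K]$ with $\sigma_{l,st}>0$,
\[
\sigma_{l,st}^{-1}\big(Z\hat M_lZ^T-M_l-ZE_lZ^T\big)_{st}\to_d\mathcal N(0,1).
\]

{\rm(b)} Under Assumption~\ref{as:4},
\[
(\Sigma^l)^{-1/2}\vect\big(Z\hat M_lZ^T-M_l-ZE_lZ^T\big)\to_d\mathcal N(0,I).
\]

The explicit choice $E_l=R_l$ satisfies \eqref{eq:bias} and {\rm(b)}, and it satisfies {\rm(a)} for every entry with $n\sigma_{l,st}\to\infty$.
\end{theorem}

\begin{remark}\label{rem:few}
The estimates of \citet{su2024} also produce a term $\log(L+n)/L$. The right side of \eqref{eq:bias} absorbs it only when $L\gtrsim\log(L+n)$. The minimum in the definition of $\eta$ removes this restriction.
\end{remark}

\begin{remark}\label{rem:small}
The condition $\sigma_{l,st}>0$ only ensures that the expression in {\rm(a)} is defined. The original proof takes $E_l=R_l$ and infers $n\sigma_{l,st}\to\infty$ from Assumption~\ref{as:3}, but this inference can fail. Take two communities of size $n/2$, $L=n$, $\rho=1/2$, $B_{l,11}=B_{l,22}=1$ and $B_{l,12}=8/n^2$. Assumptions~\ref{as:1}--\ref{as:3} hold, yet $Y_{l,12}/\sigma_{l,12}$ is a standardized ${\rm Binomial}(n^2/4,4/n^2)$ variable and has a centered Poisson limit. Statement {\rm(a)} remains true because such small fluctuations can be moved into $E_l$. That step is only formal, and inference on an entry should require $n\sigma_{l,st}\to\infty$.
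\end{remark}

\section{Extension to multi-layer degree-corrected SBMs}\label{sec:dc}
In the degree-corrected model the edge probabilities are $\rho\psi_i\psi_jB_{l,g_ig_j}$, where $\psi\in[0,1]^n$ has maximum $1$ on each community. Let $\Psi$ be diagonal with $\Psi_{kk}=\sum_{i:g_i=k}\psi_i^2$, and put
\[
U_{ik}=\psi_i\Theta_{ik}\Psi_{kk}^{-1/2},\qquad M_l=\rho\Psi^{1/2}B_l\Psi^{1/2},\qquad \kappa=n/\|\psi\|^2\ge1.
\]
Again $U^TU=I$, and all other definitions are unchanged. Three of the assumptions are replaced as follows.

\renewcommand{\theassump}{E1}
\begin{assump}\label{as:E1}
$K$ is fixed, and $\Psi_{kk}\asymp\|\psi\|^2$ for all $k$.
\end{assump}
\renewcommand{\theassump}{E3}
\begin{assump}\label{as:E3}
$\kappa^{-2}\min_ls^2(Q_l)\to\infty$.
\end{assump}
\renewcommand{\theassump}{E4}
\begin{assump}\label{as:E4}
For each $l$, $\|\psi\|^4\lambda_{\min}(\Sigma^l)\to\infty$.
\end{assump}

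\begin{theorem}\label{thm:2}
Theorem~\ref{thm:1} holds for the degree-corrected model with Assumptions~\ref{as:E1}, \ref{as:E3} and~\ref{as:E4} in place of Assumptions~\ref{as:1}, \ref{as:3} and~\ref{as:4}, with $\|\psi\|^2\sigma_{l,st}$ in place of $n\sigma_{l,st}$, and with \eqref{eq:bias} replaced by
\begin{equation}\label{eq:biasdc}
\max_{l\in[L]}\|E_l\|_F\lesssim\rho+\frac{\sqrt d}{\|\psi\|^2}+\eta\Big(\kappa+\frac{\kappa^2}{\sqrt d}\Big).
\end{equation}
\end{theorem}

\begin{remark}
In this notation, the bound in Theorem~2 of \citet{su2024} has order $\rho+\kappa\sqrt d/\|\psi\|^2+\kappa^2\{\log(L+n)/L\}^{1/2}$. It follows from \eqref{eq:biasdc}, which saves a factor $\kappa$ in the second term and a factor of order at least $\min\{\kappa,\sqrt d\}$ in the third.
\end{remark}

\section{Conclusion}\label{sec:concl}
The limit theorems of \citet{su2024} follow from a moment bound for one layer and from independence between layers, and both can be handled by counting.

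The argument has two limitations. First, it uses the hypothesis $n\rho\gtrsim\log(L+n)$, so it does not replace the theory of \citet{leilin2023} for layers of bounded expected degree. Second, as in the original theorem, the bound \eqref{eq:bias} justifies dropping $E_l$ from (a) only when $\rho+\eta=o(\sigma_{l,st})$. It would be useful to have an equally short analysis of a bias correction outside that range.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

Appendix~\ref{app:tech} proves the three lemmas, Appendix~\ref{app:main} deduces the theorems, and Appendix~\ref{app:aux} records the textbook facts that are used.

\subsection{Technical lemmas}\label{app:tech}

\begin{lemma}[One layer]\label{lem:one}
Let $A$ be the adjacency matrix of a loopless graph on $[n]$ whose edges appear independently with probabilities at most $\rho\in(0,1]$, and let $G=A-\E A$. For every integer $p\ge1$,
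\[
\E\|G\|^{2p}\le(n/\rho)\,e^{n\rho}\,(4e^8p)^p.
\]
\end{lemma}

\begin{proof}
Bound $\|G\|^{2p}$ by $\tr G^{2p}$ and expand the trace over closed walks of length $2p$ in the complete graph. Call a walk \emph{admissible} if it traverses no undirected edge exactly once. The other walks have mean zero. A walk on $v$ vertices uses at least $v-1$ distinct edges, and $\E|G_{ab}|^j\le\rho$ for $j\ge2$. Hence an admissible walk on $v$ vertices contributes at most $\rho^{v-1}$.

Fix nonnegative integers $k=(k_1,\dots,k_n)$ with sum $2p$. We count the admissible walks that leave each vertex $a$ exactly $k_a$ times. Let $m_{ab}$ be the number of steps from $a$ to $b$. A walk is determined by its starting point and, for each $a$, the ordered list of destinations of the steps from $a$. So at most $n\prod_ak_a!/\prod_{a\ne b}m_{ab}!$ walks share a given array $m$. Since the walk is closed, both the row sums and the column sums of $m$ are given by $k$. With $x_{ab}=(k_ak_b/p)^{1/2}$ and $0^0=1$, this yields
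\[
\prod_ak_a!\le\prod_ak_a^{k_a}=p^p\prod_{a\ne b}x_{ab}^{m_{ab}}.
\]
Now sum over $m$, dropping every constraint except $m_{ab}+m_{ba}\ne1$. The sum factors over the pairs $a<b$. As $e^y-y\le e^{y^2}$ for $y\ge0$, the count is at most
\[
np^p\sum_m\prod_{a\ne b}\frac{x_{ab}^{m_{ab}}}{m_{ab}!}
=np^p\prod_{a<b}\big(e^{2x_{ab}}-2x_{ab}\big)
\le np^p\exp\Big(\frac4p\sum_{a<b}k_ak_b\Big)\le n(e^8p)^p.
\]
These walks visit $v(k)=\#\{a:k_a>0\}$ vertices. It remains to sum over $k$:
\[
\sum_k\rho^{v(k)-1}=\frac{4^p}{\rho}\sum_k\rho^{v(k)}\prod_a2^{-k_a}
\le\frac{4^p}{\rho}\Big(1+\rho\sum_{j\ge1}2^{-j}\Big)^n\le\frac{4^pe^{n\rho}}{\rho}.\qedhere
\]
\end{proof}

\begin{lemma}[Independent layers]\label{lem:sum}
Let $q\ge1$ be an integer and $h=\min\{q,L\}$. If $X_1,\dots,X_L$ are independent, centered, symmetric $n\times n$ matrices with $\|X_l\|_{L^{2q}}\le b$, then
\[
\E\Big\|\sum_lX_l\Big\|^{2q}\le n\,(eLh\,b^2)^q.
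\]
\end{lemma}

\begin{proof}
The left side is at most the sum of $\E\tr(X_{l_1}\cdots X_{l_{2q}})$ over all words $(l_1,\dots,l_{2q})\in[L]^{2q}$. A word in which some letter occurs exactly once contributes zero. Every other word has at most $h$ distinct letters and, by H\"older's inequality, contributes at most $nb^{2q}$. There are at most $\binom Lhh^{2q}\le(eL/h)^qh^{2q}=(eLh)^q$ such words.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:det}
In either model, let $S_0=\sum_lQ_l^2$ and $\delta=\|\hat U-UZ\|$, and suppose that $\lambda=\lambda_{\min}(\sum_lM_l^2)>0$. Then
\[
\delta\le3\|S-S_0\|/\lambda,\qquad \|R_l\|\le\|M_l\|\delta^2+2\|G_l\|\delta+\rho.
\]
\end{lemma}

\begin{proof}
Put $V=\hat UZ^T$, $T=U^TV$ and $\Pi=I-VV^T$. By the choice of $Z$ and Lemma~\ref{lem:aux}(i), $T$ is symmetric and $0\preceq T\preceq I$. Therefore
\[
(V-U)^T(V-U)=2(I-T)\preceq2(I-T^2)=2U^T\Pi U,
\]
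so $\delta^2=2\|I-T\|\le2\|\Pi U\|^2$. The matrix $S_0$ is positive semidefinite of rank $K$, and $\Pi$ removes the $K$ leading eigenvectors of $S$. Weyl's inequality thus gives $\|\Pi S\|\le\|S-S_0\|$. Since $S_0U=U\sum_lM_l^2$, we get $\lambda\|\Pi U\|\le\|\Pi S_0\|\le2\|S-S_0\|$, which proves the first claim.

For the second, substitute $A_l=Q_l+G_l-\diag(Q_l)$ in \eqref{eq:R}:
\[
ZR_lZ^T=(TM_lT-M_l)+(V^TG_lV-U^TG_lU)-V^T\diag(Q_l)V.
\]
The three terms have norms at most $2\|M_l\|\|I-T\|=\|M_l\|\delta^2$, $2\|G_l\|\delta$ and $\rho$.
\end{proof}

\subsection{Main proofs}\label{app:main}
\subsubsection*{Proof of Theorem~\ref{thm:1}}
Since $d\to\infty$, we may assume $d\ge1$. Set $\nu=n$ and $\mu=\rho\nu$. Here $\mu=d$; the separate symbols let us reuse the proof for Theorem~\ref{thm:2}. The model satisfies
\begin{equation}\label{eq:facts}
\|Q_l\|_F\le\mu,\qquad \max_i\sum_jQ_{l,ij}^2\le\rho\mu,\qquad \max_{i,s}U_{is}^2\lesssim1/\nu,\qquad \lambda\gtrsim L\mu^2.
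\end{equation}
The first two bounds follow from $0\le Q_{l,ij}\le\rho$. The last two follow from Assumptions~\ref{as:1} and~\ref{as:2}, because
\[
\sum_lM_l^2=\rho^2\Delta^{1/2}\Big(\sum_lB_l\Delta B_l\Big)\Delta^{1/2}\succeq c_2L\rho^2\big(\min_k\Delta_{kk}\big)^2I.
\]
In particular, $\|M_l\|$, $\|Q_l\|$ and $\|P_l\|$ are at most $\mu$.

\medskip\noindent\textbf{The remainder.}
Let $q=\lceil\log(L+n)\rceil$ and $p=2q+\lceil d\rceil\lesssim d$. Then $(n/\rho)e^d\le n^2e^d\le e^p$, so Lemma~\ref{lem:one} gives
\[
\|G_l\|_{L^{4q}}\le\|G_l\|_{L^{2p}}\le(4e^9p)^{1/2}\lesssim\sqrt d.
\]
Because $A_l$ has entries in $\{0,1\}$, we have $A_l^2-D_l=\HH(A_l^2)$. The mean of this matrix is $\HH(P_l^2)$, since $A_{l,ik}$ and $A_{l,kj}$ are independent for $i\ne j$. Thus $S-\E S$ is the sum of the independent centered matrices
\[
X_l=\HH(A_l^2-P_l^2)=\HH(P_lG_l+G_lP_l+G_l^2),\qquad \|X_l\|\le4\mu\|G_l\|+2\|G_l\|^2.
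\]
Lemma~\ref{lem:sum} applies with $b\lesssim\mu\sqrt d+d$. As $n\le e^q$ and $\sqrt{Lh}\lesssim L\eta$, it gives
\[
\|S-\E S\|_{L^{2q}}\lesssim L\eta(\mu\sqrt d+d).
\]
For the mean, $\|P_l-Q_l\|\le\rho$ and \eqref{eq:facts} give
\[
\|\E S-S_0\|\le\sum_l\big(\|P_l^2-Q_l^2\|+\|\diag(P_l^2)\|\big)\le3L\rho\mu.
\]
By Markov's inequality, each of the $L+1$ variables $\|G_1\|,\dots,\|G_L\|,\|S-\E S\|$ exceeds $e^{r+1}$ times its $L^{2q}$ norm with probability at most $(L+n)^{-r-1}$. So with probability at least $1-(L+n)^{-r}$, Lemma~\ref{lem:det} yields
\begin{equation}\label{eq:key}
\delta\lesssim\eta\Big(\frac{\sqrt d}{\mu}+\frac d{\mu^2}\Big)+\frac\rho\mu,\qquad
\max_l\|R_l\|_F\lesssim(\mu\delta+\sqrt d)\,\delta+\rho.
\end{equation}
For $\mu=d$, the first bound gives $\sqrt d\,\delta\lesssim\eta+\rho\le2$. The second then gives $\max_l\|R_l\|_F\lesssim\eta+\rho$. This proves \eqref{eq:bias} for $E_l=R_l$.

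\medskip\noindent\textbf{The normal limits for $E_l=R_l$.}
By \eqref{eq:R}, the matrix in (a) and (b) is now $Y_l$. The summands in \eqref{eq:Y} are independent and centered, and their norms are $O(1/\nu)$ by \eqref{eq:facts}. Lemma~\ref{lem:aux}(iii) therefore gives (b) when $\nu^2\lambda_{\min}(\Sigma^l)\to\infty$, and (a) when $\nu\sigma_{l,st}\to\infty$. Since $\sigma_{l,st}^2\ge\lambda_{\min}(\Sigma^l)$, the whole theorem is proved if Assumption~\ref{as:4} holds.

\medskip\noindent\textbf{Entries of small variance in (a).}
Suppose that Assumption~\ref{as:3} holds but Assumption~\ref{as:4} does not. Let $v_l$ be the variance of the number of edges in layer $l$, and let $\xi_l$ be that number after standardization (zero if $v_l=0$). For large $n$, each diagonal entry of $Q_l$ equals another entry of its row, so $s^2(Q_l)\le4v_l$. Hence $v_l\to\infty$, and $\xi_l\to_d\mathcal N(0,1)$ by Lemma~\ref{lem:aux}(iii). Set $E_l=R_l+Z^TJ_lZ$, where
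\[
J_{l,st}=(Y_{l,st}-\sigma_{l,st}\xi_l)\,
\mathbf 1\big\{\nu\sigma_{l,st}<d^{1/4},\ |Y_{l,st}-\sigma_{l,st}\xi_l|\le\sqrt d/\nu\big\}.
\]
Then $\|J_l\|_F\le K\sqrt d/\nu$. This is at most $K\rho$ for $\nu=n$, so \eqref{eq:bias} persists. The statistic in (a) becomes $(Y_l-J_l)_{st}/\sigma_{l,st}$. Along those $n$ with $\nu\sigma_{l,st}\ge d^{1/4}$ it equals $Y_{l,st}/\sigma_{l,st}$, which was treated above. Along the other $n$, Chebyshev's inequality shows that it equals $\xi_l$ except with probability at most $4\sigma_{l,st}^2\nu^2/d\le4/\sqrt d\to0$. This proves (a). \qed

\subsubsection*{Proof of Theorem~\ref{thm:2}}
Take $\nu=\|\psi\|^2$ and $\mu=\rho\nu=d/\kappa$. The bounds \eqref{eq:facts} follow as before, from $0\le Q_{l,ij}\le\rho\psi_i\psi_j\le\rho$ and with $\Psi$ in place of $\Delta$. Hence \eqref{eq:key} holds with the same probability. On that event $\mu\delta\lesssim\sqrt d$: use $\delta\le2$ if $\mu\le\sqrt d$, and the first bound of \eqref{eq:key} otherwise. Thus $\max_l\|R_l\|_F\lesssim\sqrt d\,\delta+\rho$, and inserting the bound on $\delta$ gives \eqref{eq:biasdc}. The correction $J_l$ also satisfies \eqref{eq:biasdc}.

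The normal limits are proved as before, once we check that $v_l\to\infty$ under Assumption~\ref{as:E3}. In each community fix a node $j$ with $\psi_j=1$. Every other node $i$ of that community has $Q_{l,ii}\le Q_{l,ij}\le Q_{l,ii}^{1/2}$, and so $Q_{l,ii}(1-Q_{l,ii})\le2Q_{l,ij}(1-Q_{l,ij})$. It follows that $4v_l+K/4\ge s^2(Q_l)\to\infty$. \qed

\subsection{Auxiliary lemmas}\label{app:aux}
Parts (i) and (ii) below are standard \citep{bhatia1997}. Part (iii) is the Lindeberg--Feller theorem for uniformly small summands, combined with the Cram\'er--Wold device \citep{durrett2010}.

\begin{lemma}\label{lem:aux}
{\rm(i) (Polar decomposition.)} If $W$ is a real square matrix and $Z$ minimizes $\|W-Z\|_F$ over orthogonal matrices, then $WZ^T$ is symmetric and positive semidefinite.

{\rm(ii) (Weyl's inequality.)} The $j$th largest eigenvalues of two symmetric matrices $S$ and $S_0$ differ by at most $\|S-S_0\|$. The same holds for their singular values.

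{\rm(iii) (Central limit theorem.)} For each $n$, let $\zeta_n$ be a finite sum of independent centered random vectors of a fixed dimension, each of norm at most $\varepsilon_n$. If ${\rm Cov}(\zeta_n)=I$ and $\varepsilon_n\to0$, then $\zeta_n\to_d\mathcal N(0,I)$.
\end{lemma}

\end{document}
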